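# Shared randomness in a Choquet-regularized mean-variance game: sharp bounds on equilibrium values and instability of policy iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Han, Wang and Yuen (2025) found a time-consistent Nash equilibrium for two mean-variance agents with relative performance concerns and Choquet-regularized exploration, assuming that the agents randomize independently. We determine how far this equilibrium can be improved when actions may be drawn from dependent signals. Among regular wealth-independent policies, and over all joint laws of the signals, one explicit equilibrium is best for both agents at every state. For identical agents with sensitivity $k$, it multiplies the exploration part of the value by $(1-k)^{-2}$. We also prove a sharp lower bound. Dependence can hurt neither agent in equilibrium if the sensitivities satisfy $k_1k_2\le 1/2$, and for every larger product we find the worst-case loss. Finally, we study policy iteration in the Gaussian mean return model with affine initial means. If one distortion function is bounded by a multiple of the other, the iteration converges to the independent equilibrium from all initial action laws of the original form if and only if the signals are independent. With a public uniform signal, alternating updates generically reach the best equilibrium, whereas simultaneous updates can cycle at values below those of every equilibrium.

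**Keywords:** Choquet regularizers; Correlated equilibrium; Mean-variance criterion; Policy iteration; Convex order

## 1 Introduction

Dynamic versions of the portfolio problem of Markowitz (1952) are time-inconsistent, and are commonly solved by seeking an equilibrium among the investor's successive selves (Basak and Chabakauri, 2010; Björk et al., 2017). Dai et al. (2023) combined this approach with the continuous-time reinforcement learning (RL) framework of Wang, Zariphopoulou and Zhou (2020), in which actions are randomized and a regularizer rewards their dispersion. Han et al. (2023) proposed Choquet regularizers for this purpose.

Guo et al. (2025) brought these ideas to a game between two agents who compare their wealth. They derived a time-consistent Nash equilibrium in which the shape and variance of each agent's exploration depend only on that agent's own parameters. They also showed that policy iteration converges to it in the Gaussian mean return model. Both results concern agents who sample independently. However, an agent who cares about a wealth gap can hedge the opponent's exploration by imitating it, and so has a reason to use any information about the opponent's random numbers. We ask how much can be gained or lost in this way, and whether the convergence theorem survives.

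Equilibria based on dependent signals go back to Aumann (1974), and Rudov et al. (2026) study when they improve on a Nash equilibrium. They add nothing in games with a smooth strictly concave potential (Neyman, 1997), and they would add nothing here without the regularizer. Černý et al. (2022) and Zhao et al. (2026) combine correlation with quantal responses. Hansen et al. (2021) show that correlated experiments can lead pricing algorithms to supra-competitive prices. For a single time-inconsistent agent with entropy regularization, Huang et al. (2026) prove convergence of policy iteration under drift control, while Cao and Wang (2026) exhibit a two-cycle in a Markov decision process. We know of no earlier analysis of dependent sampling with Choquet regularizers.

We keep the objective of Guo et al. (2025). As in their solution, policies depend on time and the market factor but not on wealth. Under the regularity conditions of Section 2, we make three contributions.

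**Firstly**, we find the largest possible improvement (Theorem 2). It is attained for both agents at once when they use the same random number. Each quantile function then mixes the two regularizers. Both agents explore more than under independence, and yet both bear less risk in their wealth gaps.

**Secondly**, we prove a lower bound on all equilibrium values, with the best constant (Theorem 3). The independent equilibrium minimizes the risk-tolerance-weighted sum of the values. A single agent can nevertheless lose from dependence, and the threshold for this is $k_1k_2=1/2$.

**Thirdly**, we show that the convergence theorem in the Gaussian model extends to no pair of dependent signals, provided that one distortion function is bounded by a multiple of the other (Theorem 4). If at a single step one agent can predict any part of the other's noise, the iteration never returns to the independent equilibrium. For a family of signals that includes a public one, we identify the generic limits (Theorem 5).

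These results do not contradict those of Guo et al. (2025). They show what the independence assumption does. Section 2 sets up the game, Section 3 bounds its equilibrium values, and Section 4 treats policy iteration. Section 5 evaluates the formulas, and Section 6 concludes.

## 2 Formulation of problem

Throughout, $\{i,j\}=\{1,2\}$, and $Q_\xi$ is the quantile function of a random variable $\xi$. Quantile functions are identified almost everywhere. Integrals without limits are over $(0,1)$, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$.

### 2.1 Exploratory wealth process

Let $B,\widetilde B$ be independent Brownian motions and $W=\rho B+\sqrt{1-\rho^2}\,\widetilde B$, where $\rho\in[-1,1]$. The discounted stock price and the factor satisfy
$$
dS/S=b\,(\theta\,dt+dB),\qquad dY=m\,dt+v\,dW,
$$
with coefficients evaluated at $(t,Y(t))$. Let $\mathcal C$ be the class of $F\in C^{1,2}([0,T]\times\mathbb R)$ such that $F$ and $\partial_yF$ have polynomial growth.

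**Assumption 1.** The functions $b>0,\theta,m,v$ are continuous, and $b,1/b,\theta$ have polynomial growth. The functions $m,v,v\theta$ are Lipschitz in $y$, uniformly in $t$. There is $d\in\mathcal C$ with
$$
\partial_td+(m-\rho v\theta)\partial_yd+\tfrac12v^2\partial_{yy}d+\theta^2=0,\qquad d(T,\cdot)=0. \tag{2.1}
$$

By the Feynman–Kac formula, $d$ is unique in $\mathcal C$. The assumption holds in the *Gaussian mean return model*, where $b,v$ are constant, $\theta=y$ and $m=\iota(\overline Y-y)$. In that model $d$ is quadratic in $y$.

A *device* is a pair of signals $(Z_1,Z_2)$ with an arbitrary joint law. Agent $i$ observes $Z_i$ and a private uniform variable $R_i$, where $R_1$, $R_2$ and $(Z_1,Z_2)$ are independent. These variables are drawn afresh at every instant, independently of the market.

We write $\mathbf E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, inner product and $L^2$ norm over one draw. Let $H_i=L^2(\sigma(Z_i,R_i))$, let $H_i^0$ be its subspace of mean-zero variables, and let $P_i=\mathbf E[\,\cdot\mid Z_i,R_i]$.

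A policy is a map $u_i:[0,T]\times\mathbb R\to H_i$ giving the amount invested in the stock. We write $u_i=\mu_i+\xi_i$, with *mean* $\mu_i=\mathbf Eu_i$ and *noise* $\xi_i\in H_i^0$. The exploratory wealth is defined by
$$
dX_i=b\mu_i(\theta\,dt+dB)+b\,(\Sigma^{1/2}d\overline B)_i, \tag{2.2}
$$
where $\Sigma$ is the covariance matrix of $(\xi_1,\xi_2)$ and $\overline B$ is a planar Brownian motion independent of $(B,\widetilde B)$. This is the moment matching of Guo et al. (2025, Section 2.1), with $\mathbf E[u_1u_2]$ in place of $\mu_1\mu_2$. It reduces to their dynamics when the actions are independent.

### 2.2 Objective function

Let $h_i$ be continuous and concave on $[0,1]$, with $h_i(0)=h_i(1)=0$ and $0<\|h_i'\|_2<\infty$. The Choquet regularizer and its quantile representation (see Han et al., 2023) are
$$
\Phi_{h_i}(u)=\int_{\mathbb R}h_i(\mathbf P(u\ge x))\,dx=\int Q_u(p)\,h_i'(1-p)\,dp. \tag{2.3}
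$$
It is nonnegative and unchanged by adding constants to $u$.

Fix risk aversions $\gamma_i>0$, sensitivities $k_i\in(0,1)$ and continuous exploration weights $\lambda_i:[0,T]\to(0,\infty)$. Put
$$
\kappa=k_1k_2,\qquad \hat X_i=X_i-k_iX_j .
$$
Given $\hat X_i(t)=\hat x$ and $Y(t)=y$, Agent $i$ has the objective
$$
J_i=\mathbb E_t\Big[\hat X_i(T)+\int_t^T\lambda_i\Phi_{h_i}(u_i)\,dt'\Big]-\frac{\gamma_i}{2}\operatorname{Var}_t[\hat X_i(T)].
$$

**Remark 1.** As in Guo et al. (2025), the regularizer is applied to the law of the action given the state. Signals are independent of the market, so they serve to explore it just as private draws do. Regularizing the law conditional on the signal would define a different game.

**Definition 1.** A profile $(u_1,u_2)$ is *regular* if each $u_i$ is continuous, $\|u_i\|$ has polynomial growth, and the expected gain
$$
d_i(t,y)=\mathbb E_t\int_t^Tb\theta(\mu_i-k_i\mu_j)\,dt'
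$$
belongs to $\mathcal C$.

**Definition 2.** Let $J_i^{u,\varepsilon}$ be the objective when Agent $i$ uses a fixed $u\in H_i$ on $[t,t+\varepsilon)$ and $u_i$ afterwards. A regular profile is a *time-consistent Nash equilibrium*, or simply an *equilibrium*, if
$$
\liminf_{\varepsilon\downarrow0}\,(J_i-J_i^{u,\varepsilon})/\varepsilon\ge0
$$
for both agents, all $u\in H_i$ and all states with $t<T$. Its values are $V_i=J_i$.

Two variables $\xi,\eta$ are *comonotone* if $(\xi,\eta)$ has the law of $(Q_\xi(U),Q_\eta(U))$ for a uniform $U$. In that case $Q_{\xi+\eta}=Q_\xi+Q_\eta$. We use three classical facts (see Föllmer and Schied, 2016; Rüschendorf, 2013).

**Lemma 1.** *Let $\xi,\eta$ be square integrable.*

1. *$\langle\xi,\eta\rangle\le\int Q_\xi Q_\eta$, with equality if and only if $\xi$ and $\eta$ are comonotone.*
2. *On an atomless probability space, $\xi=Q_\xi(U)$ for some uniform variable $U$.*
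3. *$\xi$ is smaller than $\eta$ in convex order if and only if $\int\phi Q_\xi\le\int\phi Q_\eta$ for all nondecreasing $\phi\in L^2(0,1)$. We then write $Q_\xi\preceq Q_\eta$.*

Part 1 implies that $\Phi_{h_i}$ is Lipschitz on $L^2$. Part 3 and Jensen's inequality give
$$
Q_{P_i\xi}\preceq Q_\xi. \tag{2.4}
$$

## 3 Time-consistent Nash equilibria

### 3.1 Verification theorem

At each state $(t,y)$, define the nondecreasing mean-zero functions
$$
f_i(p)=\frac{\lambda_i(t)}{\gamma_ib^2(t,y)}\,h_i'(1-p),
$$
and put
$$
s_i=\|f_i\|_2,\qquad s_{12}=\int f_1f_2\ge0,\qquad \Psi_i(\xi)=\int f_iQ_\xi\ge0 .
$$
In the *noise game* at this state, Agent $i$ chooses $\xi_i\in H_i^0$ to maximize
$$
G_i(\xi_i,\xi_j)=2\Psi_i(\xi_i)-\|\xi_i-k_i\xi_j\|^2 .
$$
This payoff is not concave in the random variable $\xi_i$, but its maximizers are explicit.

**Lemma 2.** *Let $\xi_j\in H_j^0$ and $w_i=P_i\xi_j$. The best responses to $\xi_j$ are exactly the variables*
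$$
\xi_i=\eta_i+k_iw_i,\qquad \eta_i\in H_i,\quad Q_{\eta_i}=f_i,\quad \eta_i\text{ comonotone with }w_i. \tag{3.1}
$$
*They satisfy $Q_{\xi_i}=f_i+k_iQ_{w_i}$, $\|\xi_i\|\ge s_i$ and*
$$
G_i=s_i^2+2k_i\Psi_i(w_i)-k_i^2\|\xi_j-w_i\|^2. \tag{3.2}
$$
*They also satisfy*
$$
G_i=\|\xi_i\|^2-k_i^2\|\xi_j\|^2. \tag{3.3}
$$

**Proof.** The $\sigma$-field $\sigma(Z_i,R_i)$ is atomless. By Lemma 1, for $\xi\in H_i^0$ the number $\Psi_i(\xi)$ is therefore the maximum of $\langle\xi,\eta\rangle$ over $\eta\in H_i$ with $Q_\eta=f_i$. Since $\xi_j-w_i$ is orthogonal to $H_i$, every such pair satisfies
$$
2\langle\xi,\eta\rangle-\|\xi-k_i\xi_j\|^2
=s_i^2+2k_i\langle w_i,\eta\rangle-k_i^2\|\xi_j-w_i\|^2-\|\xi-\eta-k_iw_i\|^2 .
$$
Maximizing jointly over $(\xi,\eta)$ gives (3.1) and (3.2).

The quantile formula follows from comonotonicity, and
$$
\|\xi_i\|^2=s_i^2+2k_i\Psi_i(w_i)+k_i^2\|w_i\|^2\ge s_i^2 .
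$$
Finally, $\Psi_i(\xi_i)=\langle\xi_i,\eta_i\rangle=\|\xi_i\|^2-k_i\langle\xi_i,\xi_j\rangle$. Substitution in the definition of $G_i$ gives (3.3). ∎

In particular, $\xi_i=f_i(R_i)$ is a Nash equilibrium of the noise game for every device, with payoffs
$$
G_i^\circ=s_i^2-k_i^2s_j^2 .
$$
To pass to the dynamic game, define
$$
\mu_i^*=\frac1{1-\kappa}\Big(\frac1{\gamma_i}+\frac{k_i}{\gamma_j}\Big)\frac{\theta-\rho v\,\partial_yd}{b},
\qquad
\mathcal I_i[F]=\frac{\gamma_i}2\,\mathbb E_t\int_t^T(b^2F)(t',Y(t'))\,dt' .
$$

**Theorem 1 (Verification theorem).** *A regular profile is an equilibrium if and only if, at every state with $t<T$, its means are $\mu_i^*$ and its noises form a Nash equilibrium of the noise game. If $V_i^\circ$ denotes the values of the equilibrium $u_i=\mu_i^*+f_i(R_i)$, then every equilibrium satisfies*
$$
V_i-V_i^\circ=\mathcal I_i[G_i-G_i^\circ]. \tag{3.4}
$$

We call $\mu_i^*+f_i(R_i)$ the *independent equilibrium*. It is the profile in Theorem 2 of Guo et al. (2025). We call $\mathcal I_i[G_i]$ the *exploration part* of the value.

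**Proof.** Fix a regular profile. For $u=\mu+\xi\in H_i$, put $q=b(\mu-k_i\mu_j)$ and
$$
\mathcal H_i(t,y;u)=\theta q-\frac{\gamma_i}2\big(q^2+2\rho vq\,\partial_yd_i+v^2(\partial_yd_i)^2\big)+\frac{\gamma_ib^2}2G_i(\xi,\xi_j). \tag{3.5}
$$
Let $q_i$ be the value of $q$ at $u=u_i$. By the Markov property, $d_i(\cdot,Y)+\int_t^\cdot\theta q_i\,dt'$ is a martingale. Itô's formula then gives
$$
\partial_td_i+m\,\partial_yd_i+\tfrac12v^2\partial_{yy}d_i+\theta q_i=0 \tag{3.6}
$$
and $\hat X_i(T)=\hat x+d_i(t,y)+M(T)$. Here $M$ is a square-integrable martingale with $M(t)=0$, whose quadratic variation has density
$$
q_i^2+2\rho vq_i\,\partial_yd_i+v^2(\partial_yd_i)^2+b^2\|\xi_i-k_i\xi_j\|^2 .
$$
Hence
$$
J_i=\hat x+\mathbb E_t\int_t^T\mathcal H_i(t',Y(t');u_i)\,dt'. \tag{3.7}
$$

Under the deviation in Definition 2, the terminal gap is $\hat x+d_i(t,y)+A+M^\varepsilon(T)$, where $A=\int_t^{t+\varepsilon}\theta(q-q_i)\,dt'$ and $M^\varepsilon$ is obtained by replacing $u_i$ with $u$ on $[t,t+\varepsilon)$. The growth conditions give $\mathbb E_tA^2=O(\varepsilon^2)$ and
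$$
\mathbb E_t[AM^\varepsilon(T)]=\mathbb E_t[AM^\varepsilon(t+\varepsilon)]=O(\varepsilon^{3/2}).
$$
By continuity and dominated convergence,
$$
(J_i-J_i^{u,\varepsilon})/\varepsilon\longrightarrow\mathcal H_i(t,y;u_i)-\mathcal H_i(t,y;u).
$$
Thus the profile is an equilibrium exactly when each $u_i$ maximizes (3.5). This means that $\xi_i$ is a best response in the noise game and that
$$
q_i=\theta/\gamma_i-\rho v\,\partial_yd_i. \tag{3.8}
$$

If (3.8) holds, then (3.6) shows that $\gamma_id_i$ solves (2.1). Therefore $d_i=d/\gamma_i$, and solving (3.8) for the means gives $\mu_i=\mu_i^*$. Conversely, if the means are $\mu_i^*$, Itô's formula applied to $d$ gives $d_i=d/\gamma_i$, so (3.8) holds. Formula (3.4) follows from (3.7). ∎

**Example 1.** Fix $\tau\in[0,1]$. Let $Z_1,Z_2$ be uniform on $(0,1)$, equal with probability $\tau$ and independent otherwise. Then $P_i[g(Z_j)]=\tau g(Z_i)$ for every mean-zero $g$. The nondecreasing functions
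$$
g_i=\frac{f_i+\tau k_if_j}{1-\kappa\tau^2}
$$
satisfy $g_i=f_i+\tau k_ig_j$. By Lemma 2 and Theorem 1, $u_i=\mu_i^*+g_i(Z_i)$ is an equilibrium. By (3.3),
$$
G_i=\frac{(1-\kappa^2\tau^2)s_i^2+2\tau k_i(1-\kappa)s_{12}-(1-\tau^2)k_i^2s_j^2}{(1-\kappa\tau^2)^2}. \tag{3.9}
$$
The case $\tau=0$ has the law of the independent equilibrium. The case $\tau=1$ is a public signal.

### 3.2 The best equilibrium

Let
$$
\overline Q_i=\frac{f_i+k_if_j}{1-\kappa},\qquad \overline G_i=s_i^2+2k_i\int f_i\overline Q_j .
$$

**Theorem 2.** *For every device and every equilibrium, $f_i\preceq Q_{\xi_i}\preceq\overline Q_i$ and $G_i\le\overline G_i$ at every state with $t<T$. Consequently,*
$$
V_i-V_i^\circ\le\mathcal I_i\Big[k_i^2s_j^2+\frac{2\kappa s_i^2+2k_is_{12}}{1-\kappa}\Big]. \tag{3.10}
$$
*With a public uniform signal $Z$, the equilibrium $u_i=\mu_i^*+\overline Q_i(Z)$ attains (3.10) for both agents at all states. Conversely, if $G_i=\overline G_i$ for one agent at some state, then $(\xi_1,\xi_2)$ has the law of $(\overline Q_1(Z),\overline Q_2(Z))$ at that state.*

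**Proof.** Let $\phi\in L^2(0,1)$ be nondecreasing. Since $w_i$ has mean zero, $\int\phi Q_{w_i}\ge0$. Lemma 2 and (2.4) therefore give
$$
\int\phi f_i\le\int\phi Q_{\xi_i}\le\int\phi f_i+k_i\int\phi Q_{\xi_j}.
$$
Substituting the same upper bound for Agent $j$ yields $\int\phi Q_{\xi_i}\le\int\phi\overline Q_i$. This proves the convex order bounds. Next,
$$
\Psi_i(w_i)\le\Psi_i(\xi_j)=s_{12}+k_j\Psi_i(w_j)\le s_{12}+k_j\Psi_i(\xi_i)\le s_{12}+k_j\int f_i\overline Q_i=\int f_i\overline Q_j. \tag{3.11}
$$
By (3.2), $G_i\le\overline G_i$, and (3.10) follows from (3.4). Example 1 with $\tau=1$ gives equality.

Suppose now that $G_i=\overline G_i$. Then (3.2) and (3.11) force $w_i=\xi_j$ and $\Psi_i(w_j)=\Psi_i(\xi_i)$. Choose $\eta'\in H_j$ comonotone with $w_j$ and with $Q_{\eta'}=f_i$. We obtain
$$
s_i^2+k_i\Psi_i(w_i)=\Psi_i(\xi_i)=\langle w_j,\eta'\rangle=\langle\xi_i,\eta'\rangle\le\langle\eta_i,\eta'\rangle+k_i\Psi_i(w_i).
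$$
Since $\|\eta_i\|=\|\eta'\|=s_i$, this implies $\eta_i=\eta'$. Hence $\xi_i=\eta'+k_i\xi_j$ belongs to $H_j$, so $w_j=\xi_i$. The two noises are comonotone, and $Q_{\xi_i}=f_i+k_iQ_{\xi_j}$ holds for both agents. The only solution of this system is $(\overline Q_1,\overline Q_2)$. ∎

The gain does not come from the regularizer alone. In the best equilibrium the noise in the wealth gap is $\xi_i-k_i\xi_j=f_i(Z)$. Its variance is $s_i^2$, compared with $s_i^2+k_i^2s_j^2$ under independence. The unregularized mean-variance criterion therefore also improves for both agents.

### 3.3 A sharp lower bound

A noisy signal lets an agent hedge part of the opponent's exploration, but it also induces the opponent to explore more. The next result determines when the second effect can dominate. Define
$$
\Lambda(\kappa)=\max_{0\le z\le1}\frac{1-z}{(1-\kappa z)^2}-1=
\begin{cases}0,&\kappa\le1/2,\\[1mm] \dfrac{(2\kappa-1)^2}{4\kappa(1-\kappa)},&\kappa>1/2.\end{cases}
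$$
The derivative of the ratio has the sign of $2\kappa-1-\kappa z$, so the maximum is attained at $z=(2-1/\kappa)^+$.

**Theorem 3.**

1. *For every device, every equilibrium satisfies*
$$
\frac{V_1}{\gamma_1}+\frac{V_2}{\gamma_2}\ge\frac{V_1^\circ}{\gamma_1}+\frac{V_2^\circ}{\gamma_2},
\qquad
V_i-V_i^\circ\ge-\Lambda(\kappa)\,\mathcal I_i[k_i^2s_j^2]. \tag{3.12}
$$
2. *Let $\kappa>1/2$ and $t<T$. In every market satisfying Assumption 1, the ratio $(V_i^\circ-V_i)/\mathcal I_i[k_i^2s_j^2]$ comes arbitrarily close to $\Lambda(\kappa)$ in each of two ways:*
   - *(a) for any given regularizers, by scaling down $\lambda_i$;*
   - *(b) for any given exploration weights, by choosing regularizers with $\|h_1'\|_2=\|h_2'\|_2=1$.*

**Proof.** (1) By (3.3),
$$
G_1+G_2=(1-k_2^2)\|\xi_1\|^2+(1-k_1^2)\|\xi_2\|^2\ge G_1^\circ+G_2^\circ .
$$
Since $\mathcal I_1/\gamma_1=\mathcal I_2/\gamma_2$, the first inequality follows.

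For the second, put
$$
\sigma=\|\xi_j\|>0,\qquad z=\|w_i\|^2/\sigma^2\in[0,1],\qquad a=\Psi_i(w_i)\ge0,\qquad D=1-\kappa z .
$$
By (3.1), $\langle\xi_i,\xi_j\rangle=\langle\xi_i,w_i\rangle=a+k_iz\sigma^2$. The same formula for Agent $j$ gives
$$
\sigma^2-k_j\langle\xi_i,\xi_j\rangle=\langle\xi_j,\eta_j\rangle\le s_j\sigma .
$$
Combining these relations,
$$
D\sigma^2\le s_j\sigma+k_ja\le\frac{D\sigma^2}2+\frac{s_j^2}{2D}+k_ja .
$$
Hence $\sigma^2\le s_j^2/D^2+2k_ja/D$. Using (3.2) and $1-z\le D$, we get
$$
G_i=s_i^2+2k_ia-k_i^2(1-z)\sigma^2\ge s_i^2+2k_i(1-\kappa)a-\frac{1-z}{D^2}k_i^2s_j^2\ge G_i^\circ-\Lambda(\kappa)k_i^2s_j^2 .
$$
Now apply (3.4).

(2) Put $\tau=\sqrt{2-1/\kappa}$. For (a), use Example 1 and replace $\lambda_i$ by $\varepsilon\lambda_i$. Both $s_i$ and $s_{12}$ are multiplied by $\varepsilon$. By (3.9), $G_i-G_i^\circ\to-\Lambda(\kappa)k_i^2s_j^2$ as $\varepsilon\downarrow0$.

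For (b), take $i=1$, $0<\varepsilon<1/2$ and
$$
h_1(p)=\frac{\min(p,\varepsilon)-\varepsilon p}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad h_2(p)=\min(p,1-p).
$$
Let $Z_1,Z_2$ be symmetric random signs with $\mathbf E[Z_1Z_2]=\tau$. Put $\delta=\sqrt{\varepsilon/(1-\varepsilon)}$ and
$$
\eta_1=s_1\frac{\mathbf 1_{\{Z_1=1,\,R_1\le2\varepsilon\}}-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad
\sigma=\frac{s_2+\tau k_2\delta s_1}{1-\kappa\tau^2}.
$$
Then $Q_{\eta_1}=f_1$, the variables $\eta_1$ and $Z_1$ are comonotone, and $\mathbf E[\eta_1\mid Z_1]=\delta s_1Z_1$.

Define $\xi_1=\eta_1+k_1\tau\sigma Z_1$ and $\xi_2=\sigma Z_2$. We have
$$
P_1\xi_2=\tau\sigma Z_1,\qquad P_2\xi_1=\tau(\delta s_1+k_1\tau\sigma)Z_2 .
$$
Thus (3.1) holds for both agents, with $\eta_2=s_2Z_2$. By (3.2), as $\varepsilon\downarrow0$,
$$
G_1=s_1^2+2k_1\tau\delta s_1\sigma-k_1^2(1-\tau^2)\sigma^2\longrightarrow G_1^\circ-\Lambda(\kappa)k_1^2s_2^2 .
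$$

In both cases the profiles $\mu_i^*+\xi_i$ are regular, and dominated convergence in (3.4) completes the proof. ∎

## 4 Policy iteration

We now work in the Gaussian mean return model. An *update* of Agent $i$ computes $d_i$ from the current means and replaces $u_i$, at every state, by a maximizer of (3.5). For independent signals this is the update in Section 4 of Guo et al. (2025). It separates into two parts:
$$
\mu_i\leftarrow k_i\mu_j+\frac{y}{\gamma_ib}-\frac{\rho v}{b}\partial_yd_i,\qquad
\xi_i\leftarrow\text{a best response (3.1) to }\xi_j .
$$

In a *simultaneous* round both agents respond to the previous profile. In an *alternating* round Agent 1 updates first, and Agent 2 responds to the result. Superscripts count rounds. The initial means are affine in $y$ with coefficients continuous in $t$, and the initial noises $\xi_i^0\in H_i^0$ do not depend on the state.

The means behave as they do under independence.

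**Lemma 3.** *Under either schedule, the means remain affine in $y$, and their coefficients converge uniformly to those of $\mu_i^*$.*

**Proof.** An update replaces $e_i=\mu_i-\mu_i^*$ by $k_ie_j+\mathcal V(e_i-k_ie_j)$, where
$$
\mathcal Ve(t,y)=-\rho v\,\partial_y\mathbb E_t\int_t^TY(t')\,e(t',Y(t'))\,dt' .
$$
The conditional mean of $Y(t')$ is affine in $y$, and its variance does not depend on $y$. Hence $\mathcal V$ preserves affine functions, and their coefficient vectors satisfy $|\mathcal Ve(t)|\le C\int_t^T|e(t')|\,dt'$.

In the norm $\sup_t\exp(-\ell(T-t))|e(t)|$, the operator $\mathcal V$ has norm at most $C/\ell$. For large $\ell$, each round therefore multiplies the larger error by at most $\max(k_1,k_2)+2C/\ell<1$. ∎

The noise recursion resembles the alternating conditional expectations method of Breiman and Friedman (1985), with a rearrangement at each step. It behaves very differently from the recursion for the means.

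**Theorem 4.** *Suppose that $h_2/h_1$ or $h_1/h_2$ is bounded on $(0,1)$. Let the initial noises have quantile functions $c_ih_i'(1-p)$ with $c_i>0$, as in Guo et al. (2025). Fix any device, either schedule, any choice among best responses, and any state.*

1. *If $P_i\xi_j\ne0$ at even one update of one agent $i$, then*
$$
\liminf_{n\to\infty}\big(\|\xi_1^n\|^2+\|\xi_2^n\|^2\big)>s_1^2+s_2^2, \tag{4.1}
$$
*and the action laws do not converge weakly to those of the independent equilibrium.*
2. *If the signals are independent, the action laws converge to those of the independent equilibrium. If they are dependent, case 1 occurs at the first update for some initial noises that have the prescribed laws and are arbitrarily close in $L^2$ to the private noises $c_ih_i'(1-R_i)$.*

The assumption on the regularizers holds if they are proportional. It also holds if either has a bounded derivative, because concavity gives $h_i(p)\ge2h_i(1/2)\min(p,1-p)$. In particular, it covers the normal and Gini pair used by Guo et al. (2025).

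**Proof.** (1) The alternating schedule generates one chain of best responses $\zeta_0,\zeta_1,\dots$ whose owners alternate. The simultaneous schedule generates two such chains, and each round contains one member of each.

Consider a chain that contains an update with $P_i\xi_j\neq0$. Write $k_{(n)},P_{(n)},\Psi_{(n)},s_{(n)}$ for the data of the owner of $\zeta_n$. In this proof, subscripts on $w$ and $\eta$ are positions in the chain. For $n\ge1$, put
$$
w_n=P_{(n)}\zeta_{n-1},\quad \zeta_n=\eta_n+k_{(n)}w_n,\quad a_n=\Psi_{(n)}(w_n),\quad \beta_n=\sqrt{k_{(n)}}\,\|w_n\| .
$$
The argument does not depend on who starts the chain, so we may assume that $h_2/h_1$ is bounded.

*Step 1: three relations.* By (2.3), $f_2$ and the initial quantile functions are dominated in the order $\preceq$ by a multiple of $f_1$. By Lemma 2, (2.4) and $\max(k_1,k_2)<1$, induction gives a constant $L\ge1$ such that every iterate satisfies
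$$
Q_{\zeta_n}\preceq Lf_1. \tag{4.2}
$$
Conditioning on each agent's information in turn gives
$$
a_n+\beta_n^2=\langle\zeta_n,w_n\rangle=\langle\zeta_n,\zeta_{n-1}\rangle=\langle w_{n+1},\zeta_{n-1}\rangle. \tag{4.3}
$$
Thus $w_n\neq0$ implies $w_{n+1}\ne0$. After shifting the index, $\beta_n>0$ for all $n\ge1$.

For $n\ge2$, insert $\zeta_{n-1}=\eta_{n-1}+k_{(n+1)}w_{n-1}$ in (4.3). Lemma 1 and the Cauchy–Schwarz inequality yield
$$
a_n+\beta_n^2\le a_{n+1}+\beta_{n+1}\beta_{n-1}. \tag{4.4}
$$
If $n\ge2$ and Agent 1 owns $\zeta_n$, then (4.2) and (4.3) also give
$$
\beta_{n-1}^2\le\langle w_n,\zeta_{n-2}\rangle\le\int Q_{w_n}Q_{\zeta_{n-2}}\le La_n. \tag{4.5}
$$

*Step 2: a monotone quantity becomes positive.* For $n\ge2$, let
$$
\Gamma_n=2a_n+\beta_n^2-\beta_{n-1}^2 .
$$
This quantity plays the role of a potential in the sense of Monderer and Shapley (1996). Indeed, (4.4) gives $\Gamma_{n+1}-\Gamma_n\ge(\beta_{n+1}-\beta_{n-1})^2\ge0$.

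We claim that some $\Gamma_n$ is positive. Otherwise $2a_n\le\beta_{n-1}^2-\beta_n^2$ for all $n\ge2$. Then $\beta_n$ is nonincreasing and $a_n\to0$. Define
$$
r_n=\beta_n/\beta_{n-1}\in(0,1],\qquad \bar r=\sup_{n\ge2}r_n,\qquad \omega_n=\beta_n\beta_{n-1},\qquad \Delta_n=a_n-\omega_n(\bar r-r_n).
$$
Inequality (4.4) reads $a_n+\omega_nr_n\le a_{n+1}+\omega_nr_{n+1}$. Equivalently,
$$
\Delta_n\le\Delta_{n+1}-(\omega_n-\omega_{n+1})(\bar r-r_{n+1}). \tag{4.6}
$$
Since $\omega_n$ is nonincreasing, $\Delta_n$ is nondecreasing. As $\Delta_n\le a_n\to0$, it follows that $\Delta_n\le0$ for all $n\ge2$.

If Agent 1 owns $\zeta_n$, then $\Delta_n\le0$, $\omega_n\le\beta_{n-1}^2$ and (4.5) give
$$
\bar r-r_n\ge a_n/\omega_n\ge1/L .
$$
If Agent 2 owns $\zeta_n$, this bound applies to $n+1$, so in particular $r_{n+1}\le1-1/L$. Using $a_n\ge0$, (4.6) and $\omega_{n+1}/\omega_n=r_nr_{n+1}$, we obtain
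$$
\bar r-r_n\ge-\Delta_n/\omega_n\ge(1-r_nr_{n+1})(\bar r-r_{n+1})\ge1/L^2 .
$$
Hence $r_n\le\bar r-1/L^2$ for every $n\ge2$. This contradicts the definition of $\bar r$ and proves the claim.

*Step 3: conclusion.* Choose $n_0$ with $\Gamma_{n_0}>0$. For $n\ge n_0$,
$$
\|\zeta_n\|^2-s_{(n)}^2=k_{(n)}(2a_n+\beta_n^2)\ge\min(k_1,k_2)\,\Gamma_{n_0}.
$$
Every updated noise of Agent $i$ has norm at least $s_i$, so (4.1) follows under both schedules.

Apply (4.2) to the convex functions $x\mapsto((|x|-K)^+)^2$ and let $K\to\infty$. This shows that the squared noises are uniformly integrable. The means converge by Lemma 3. Weak convergence to the independent equilibrium would therefore imply convergence of the variances, contrary to (4.1).

(2) For independent signals, $P_i\xi_j=0$ always. Every updated noise then has quantile function $f_i$, and Lemma 3 applies.

For dependent signals, choose $A\in\sigma(Z_2)$ such that $P_1\mathbf 1_A$ is not constant. Put $\varphi(p)=c_2h_2'(1-p)$, let $F$ be the continuous distribution function of $R_2+\varepsilon\mathbf 1_A$, and set
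$$
\xi_2^0=\varphi\big(F(R_2+\varepsilon\mathbf 1_A)\big).
$$
This variable has quantile function $\varphi$. As $\varepsilon\downarrow0$, it tends to $\varphi(R_2)$ almost surely, and hence in $L^2$ because the norms agree.

Moreover, $\mathbf E[\xi_2^0\mid Z_1,Z_2]$ is an affine function of $\mathbf 1_A$ with slope
$$
\int_1^{1+\varepsilon}\varphi(F(x))\,dx-\int_0^\varepsilon\varphi(F(x))\,dx .
$$
The slope is positive for small $\varepsilon$, since $\varphi$ is negative near $0$ and positive near $1$. Therefore $P_1\xi_2^0\ne0$. ∎

For the devices of Example 1 we can identify the limits, for arbitrary regularizers. Call $\xi_i^0$ *generic* if $\mathbf E[\xi_i^0\mid Z_i]$ has an atomless law. In that case
$$
\mathbf E[\xi_i^0\mid Z_i]=Q_i^0(\psi_i(Z_i)),
$$
where $Q_i^0$ is strictly increasing and the *rank map* $\psi_i$ preserves Lebesgue measure on $(0,1)$.

**Theorem 5.** *Take the device of Example 1 with $\tau\in(0,1]$. The generic noises form a dense $G_\delta$ subset of $H_i^0$. From generic initial noises, all best responses are unique, and the following limits hold in $L^2$, uniformly in $t$.*

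1. *Under alternating updates, $\xi_i^n\to g_i(\psi_2(Z_i))$. The limiting profile is an equilibrium with the same joint law and values as in Example 1. For $\tau=1$ it attains the upper bound (3.10).*
2. *Under simultaneous updates, $\xi_i^{2n}\to g_i(\psi_i(Z_i))$ and $\xi_i^{2n+1}\to g_i(\psi_j(Z_i))$. If $\psi_1,\psi_2$ are independent under Lebesgue measure, these limits are distinct, and the objectives converge to*
$$
V_i^\circ-\mathcal I_i\big[k_i^2\big((1+\tau^2)\|g_j\|_2^2-s_j^2\big)\big]. \tag{4.7}
$$
*For $t<T$, this is strictly below $V_i^\circ$. If also $\tau=1$, it is strictly below the value of every equilibrium of every device.*

**Proof.** The mass of the largest atom is upper semicontinuous under convergence in law, so the generic noises form a $G_\delta$ set. For density, write $\mathbf E[\xi\mid Z_i]=Q(U)$, where $Q$ is its quantile function and $U$ is uniform and $Z_i$-measurable. Then $\xi+\varepsilon(U-1/2)$ is generic for every $\varepsilon>0$.

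Suppose that $\mathbf E[\xi_j\mid Z_j]=Q(\psi(Z_j))$, with $Q$ strictly increasing and $\psi$ measure preserving. Then $P_i\xi_j=\tau Q(\psi(Z_i))$. The only variable with quantile function $f_i$ that is comonotone with it is $f_i(\psi(Z_i))$. The unique best response is therefore
$$
(f_i+\tau k_iQ)(\psi(Z_i)).
$$
Thus an update adopts the opponent's rank map and produces another strictly increasing quantile function. Since
$$
f_i+\tau k_iQ-g_i=\tau k_i(Q-g_j),
$$
the quantile functions converge geometrically to $g_i$, uniformly in $t$.

Under alternating updates, both agents use $\psi_2$ from the first round on. The limit satisfies (3.1), and $(\psi_2(Z_1),\psi_2(Z_2))$ has the law of $(Z_1,Z_2)$. This proves part 1.

Under simultaneous updates, the agents exchange rank maps in every round, which gives the two limits. If the maps are independent, these limits are independent and nonconstant, hence distinct. The two agents' noises are then also independent in every round $n\ge1$. Therefore
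$$
G_i\longrightarrow2\int f_ig_i-\|g_i\|_2^2-k_i^2\|g_j\|_2^2=s_i^2-(1+\tau^2)k_i^2\|g_j\|_2^2 .
$$
The iterates are regular, so (3.7) and Lemma 3 give (4.7).

The last two assertions follow from $\|g_j\|_2\ge s_j/(1-\kappa\tau^2)$, the bound $1+\Lambda(\kappa)\le(1-\kappa)^{-2}$, and (3.12). ∎

**Example 2.** The cycle can start arbitrarily close to private sampling. Let $\psi_1,\psi_2$ extract the odd and even binary digits, let $N$ be the standard normal distribution function, and set
$$
\xi_i^0=c_ih_i'\Big(1-N\big(\varepsilon N^{-1}(\psi_i(Z_i))+\sqrt{1-\varepsilon^2}\,N^{-1}(R_i)\big)\Big),\qquad0<\varepsilon<1.
$$
Gaussian smoothing turns a nonconstant nondecreasing function into a strictly increasing one. These noises are therefore generic, with independent rank maps $\psi_1,\psi_2$.

The two initial actions are independent. Take constant exploration weights, $c_i=\lambda_i/(\gamma_ib^2)$ and initial means $\mu_i^*$. The initial profile then has exactly the joint law of the independent equilibrium. Simultaneous iteration nevertheless moves the objectives to (4.7), however small $\varepsilon$ is.

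## 5 Numerical results

The figures in this section are evaluations of the formulas above. For identical agents with $k_1=k_2=k$ and $s_1=s_2=s$, Table 1 shows the exploration part of the value in units of $\mathcal I_i[s^2]$.

**Table 1.** Exploration part of the value with a public signal.

| Outcome | Formula | $k=0.1$ | $k=0.5$ | $k=0.9$ |
|---|---|---|---|---|
| Independent equilibrium | $1-k^2$ | 0.990 | 0.75 | 0.19 |
| Best equilibrium | $(1+k)/(1-k)$ | 1.222 | 3 | 19 |
| Cycle of Example 2 | $1-2k^2/(1-k)^2$ | 0.975 | −1 | −161 |

The ratio of the second row to the first is $(1-k)^{-2}$.

Guo et al. (2025) use $k_1=0.1$, $k_2=0.05$, $\gamma_1=2$, $\gamma_2=1$ and equal exploration weights, with the normal regularizer for Agent 1 and the Gini regularizer for Agent 2. Here
$$
\|h_1'\|_2=1,\qquad \|h_2'\|_2=1/\sqrt3,\qquad \int h_1'h_2'=1/\sqrt\pi .
$$
By (3.10), a shared random number raises the exploration parts of the two values by about 25% and 10%, and no device does better. These parts are quadratic in the exploration weights, so the absolute gains are small when the weights are small.

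## 6 Conclusion

Among regular wealth-independent policies, the equilibrium values of the Choquet-regularized mean-variance game lie between the bounds (3.10) and (3.12), whatever signals the agents observe. A shared random number attains the upper bound for both agents. The constant in the lower bound is optimal and vanishes exactly when $k_1k_2\le1/2$. In the Gaussian model, under the assumptions of Theorem 4, independence of the signals is necessary and sufficient for the original convergence result.

We have not treated wealth-dependent policies or sample-based implementations of the iteration. We also do not know whether Theorem 4 holds when neither distortion function is bounded by a multiple of the other.
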